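\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dist}{dist}

\title{Balanced Recombination and the Optimal Sparse Approximation\\ of Higher Order Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HOLGRIM algorithm of Lyons and McLeod replaces a linear combination of many $\Lip(\gamma)$ functions by a combination of a few of them, their number being bounded by a packing number of the data. We change the recombination step of the algorithm and prove a stronger convergence theorem. For data in a $d$-dimensional cube and accuracy $\ep$ up to order $q$, both the number of steps and the number of functions fall from $O(\ep^{-d/s})$ to $O(\ep^{-2d/(d+2s)})$, where $s=\gamma-q$. The new algorithm is deterministic, runs in polynomial time in fixed dimensions, and retains exact interpolation at the selected points, the signs of the weights and their total mass. In fixed dimensions, our sparsity bound is optimal up to a constant factor on every individual data set. We also determine the minimax $n$-term error over data sets of diameter at most one, up to constants independent of the dimensions of the domain and the target. All these results hold for the $\Lip(\eta)$ norm as well, with $s=\gamma-\eta$.
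\end{abstract}

{\small\tableofcontents}

\section{Introduction}
Many models in machine learning and numerical analysis are weighted sums of simple functions, and each summand adds to the cost of evaluating the model. It is therefore useful to know how many summands are needed for a given accuracy, and how to find them. Available techniques include random sampling \cite{Pis81}, recombination \cite{LL12,HLO22}, and rounding methods from discrepancy theory \cite{Mat96,Phi13,RR22}. This paper concerns the \emph{Higher Order Lipschitz Greedy Recombination Interpolation Method} (HOLGRIM) of Lyons and McLeod \cite{LM24b}, which adapts their earlier method GRIM \cite{LM22} to functions that are $\Lip(\gamma)$ in the sense of Stein \cite{Ste70}.

The problem is as follows. Let $V$ and $W$ be normed spaces of dimensions $d$ and $c$, let $\Sigma\subset V$ be a finite set of \emph{data}, and let $\gamma\in(k,k+1]$ for an integer $k\ge0$. We are given $\vph=\sum_{i=1}^{\n}a_if_i$, where the \emph{features} $f_i$ satisfy $\|f_i\|_{\Lip(\gamma,\Sigma,W)}\le A_i$. We seek a combination $u$ of few features whose derivatives of order at most $q$ are within $\ep$ of those of $\vph$ on $\Sigma$. Put
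\[
C:=\sum_i|a_i|A_i,\qquad D:=\binom{d+k}{k},\qquad s:=\gamma-q,
\]
and write $N(\rho)$ for the $\rho$-packing number of $\Sigma$.

HOLGRIM alternates between selecting a point where the current error is largest and using recombination to interpolate $\vph$ at all the points selected so far. The main result of \cite{LM24b} is the \emph{HOLGRIM Convergence Theorem} 10.1. In exact arithmetic it guarantees accuracy $\ep$ with at most
\begin{equation}\label{eq:old}
N(r)\ \text{ steps}\quad\text{and}\quad 1+cD\,N(r)\ \text{ features},\qquad\text{where } r=\Big(\frac{\ep}{2Ccd^q}\Big)^{1/s}.
\end{equation}
Away from the selected points, the error is a weighted sum of Taylor remainders of the features. The proof of \eqref{eq:old} bounds this sum by the triangle inequality. We choose the interpolant so that the remainders cancel.

\medskip\noindent\textbf{MAIN GOALS}
\begin{enumerate}[label=(\arabic*)]
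\item Construct a recombination step that forces cancellation at every scale, and use it to improve \eqref{eq:old}.
\item Prove that no method can improve on the resulting sparsity.
\end{enumerate}

The first goal is met by the \textbf{Balanced HOLGRIM} algorithm. Theorem \ref{thm:main} shows that, for \emph{any} chosen scale $\rho\in(0,1]$, it reaches accuracy $\ep$ with at most
\begin{equation}\label{eq:new}
N(\rho)\ \text{ steps}\quad\text{and}\quad 7cD\,N(\rho)+K(d+H)\frac{C^2\rho^{2s}}{\ep^2}\ \text{ features}.
\end{equation}
Here $K$ depends only on $\gamma$ and $s$. The number $H$ depends on the norms in use. It is at most $K(c+D)$, and equals $\log(k+1)$ in the scalar Euclidean setting. The gain comes from taking $\rho$ much larger than $r$. If $N(\rho)$ has order $\rho^{-\nu}$, the bound $\ep^{-\nu/s}$ in \eqref{eq:old} becomes $\ep^{-2\nu/(\nu+2s)}$. For instance, for the values of $\Lip(2)$ functions on $[0,1]^{10}$, the bound $\ep^{-5}$ becomes $\ep^{-10/7}$.

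The second goal is met in two ways. Theorem \ref{thm:every} shows that, in fixed dimensions and for $\ep\le C/\sqrt{cN(1)}$, the best choice of $\rho$ in \eqref{eq:new} gives the optimal worst-case sparsity on \emph{every} set $\Sigma$, up to a constant factor. Theorem \ref{thm:minimax} lets the dimensions vary. For the standard tensor norms and $C=1$, the worst $n$-term error over all $c$-dimensional targets and all data sets of diameter at most one is
\[
\min\Big\{1,\ \sqrt{\frac{c+d}{n}}\,\Big(\frac cn\Big)^{s/d}\Big\},
\]
up to factors depending only on $\gamma$ and $s$. The corresponding guarantee from \eqref{eq:old} has $cd^q$ in place of $\sqrt{(c+d)/n}$. Our lower bounds allow the approximation to have arbitrary real coefficients.

Our methods come from discrepancy theory. Reis and Rothvoss \cite{RR22} reduce approximate Carath\'eodory problems to vector balancing, and obtain the error $O(\sqrt{\log(2m/n)/n})$ in $\ell_\infty^m$. That estimate, like Maurey's sampling argument \cite{Pis81}, requires at least of order $\ep^{-2}$ features. Faster rates are known for particular families of features. Matou\v sek \cite{Mat96} and Siegel \cite{Sie23} combine partial colouring with multiscale decompositions for zonoids and ReLU$^k$ networks, and we follow the same general scheme. Phillips \cite{Phi13} obtains the exponent $2d/(d+2)$, with a logarithmic loss, for Lipschitz kernel density estimates. Bozzai and Rothvoss \cite{BR23} combine discrepancy with chaining for positive definite kernels. In those four works the features belong to a finite-dimensional parametric family. Here, as in \cite{LM24b}, both the features and the data are arbitrary.

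Our recombination lemma is a variant of the partial colouring theorems of Spencer \cite{Spe85} and Lovett and Meka \cite{LoM15}, set on the simplex, with exact constraints and vector-valued tests. Its proof adapts the deterministic walk of Levy, Ramadas and Rothvoss \cite{LRR17}, which discounts exponential weights and moves orthogonally to the heaviest constraints. Related potential arguments appear in \cite{PV23,GFL26}, and the use of $\cosh|\cdot|$ for vectors follows Pinelis \cite{Pin94}. The greedy selection and the point separation argument are those of \cite{LM24b}. Hadamard and random sign matrices are standard sources of lower bounds in this area \cite{MLVW17,RR22}.

Sections \ref{sec:lip} and \ref{sec:problem} fix the setting and prove the estimates for $\Lip(\gamma)$ functions that we need. Section \ref{sec:recomb} proves the recombination lemma, and Section \ref{sec:alg} presents the algorithm. Section \ref{sec:sep} shows that the selected points are separated, which leads to the convergence theorem in Section \ref{sec:conv}. Section \ref{sec:lower} constructs hard instances, and Section \ref{sec:opt} proves the two optimality theorems.

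\section{Lipschitz Functions and Norming Families}\label{sec:lip}
In this section we recall the definition of a $\Lip(\gamma)$ function and record two elementary lemmata.

Throughout, $V$ and $W$ are real normed spaces of dimensions $d,c\ge1$, and $|\cdot|$ denotes a Euclidean norm. As in \cite{LM24b}, the tensor powers of $V$ carry \emph{admissible} norms. This means that permuting the factors is an isometry, and that the norms and their duals are multiplicative under tensor products. Let $Y_l$ be the space of symmetric elements of $\mathcal L(V^{\otimes l};W)$ with the operator norm. Then $Y_0=W$ and $\sum_{l=0}^k\dim Y_l=cD$.

A set is \emph{$\rho$-separated} if its distinct points are more than $\rho$ apart, and $N(\rho)$ is the largest size of a $\rho$-separated subset of $\Sigma$. By comparing volumes, a $\rho$-separated subset of a ball of radius $R$ in an $m$-dimensional normed space has at most $(1+2R/\rho)^m$ points.

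The letter $K$ denotes a constant, which may change from line to line, depending only on $\gamma$ and on the exponent $s$ of Section \ref{sec:problem}. A constant written $K_d$ may also depend on $d$.

\begin{definition}[$\Lip(\gamma,\Sigma,W)$ functions]
Let $\psi=(\psi^{(0)},\dots,\psi^{(k)})$ with $\psi^{(l)}:\Sigma\to Y_l$. Set
\[
R_l^\psi(x,y):=\psi^{(l)}(y)-\sum_{i=0}^{k-l}\frac1{i!}\psi^{(l+i)}(x)\big[\,\cdot\otimes(y-x)^{\otimes i}\big],
\qquad
\omega_\psi(x,y):=\max_{l\le k}\frac{\|R^\psi_l(x,y)\|}{\|y-x\|^{\gamma-l}},
\]
with $\omega_\psi(x,x):=0$. The norm $\|\psi\|_{\Lip(\gamma,\Sigma,W)}$ is the supremum of all the numbers $\|\psi^{(l)}(x)\|$ and $\omega_\psi(x,y)$.
\end{definition}

\begin{lemma}[\textbf{Remainders Along Chains}]\label{lem:chain}
Let $x_0,\dots,x_J\in\Sigma$. Suppose that $\|x_j-x_{j-1}\|\le\lambda_j\le\mu$ and $\|x_J-x_j\|\le\mu$ for $1\le j\le J$. Then, for every $l\le k$,
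\[
\|R_l^\psi(x_0,x_J)\|\le e\,\mu^{k-l}\sum_{j=1}^J\omega_\psi(x_{j-1},x_j)\,\lambda_j^{\gamma-k}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $T_x$ be the polynomial of degree at most $k$ whose derivatives at $x$ are the $\psi^{(l)}(x)$. Then $R_l^\psi(x,y)=\nabla^l(T_y-T_x)(y)$. Write $T_{x_J}-T_{x_0}$ as a telescoping sum and expand its $j$-th term about $x_j$. This gives
\[
R_l^\psi(x_0,x_J)=\sum_{j=1}^J\sum_{i=0}^{k-l}\frac1{i!}R^\psi_{l+i}(x_{j-1},x_j)\big[\,\cdot\otimes(x_J-x_j)^{\otimes i}\big].
\]
The claim follows because $\lambda_j^{\gamma-l-i}\mu^i\le\lambda_j^{\gamma-k}\mu^{k-l}$.
\end{proof}

Cancellation will be measured in Euclidean norms. The next definition transfers it to the spaces $Y_l$.

\begin{definition}[Norming family]
A \emph{norming family} consists of finite sets $\cU_0,\dots,\cU_k$, where $\cU_l$ is a set of linear maps from $Y_l$ to Euclidean spaces, such that
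\[
\max_{U\in\cU_l}|Uy|\le\|y\|\le4\max_{U\in\cU_l}|Uy|\qquad\text{for all }y\in Y_l.
\]
We fix such a family and set $H:=\log\sum_l\#\cU_l$.
\end{definition}

\begin{lemma}[\textbf{Size of Norming Families}]\label{lem:H}
There is always a norming family with $H\le K(c+D)$. One may take
\begin{enumerate}[label=(\alph*)]
\item $H\le KD$ if $W$ is Euclidean;
\item $H\le K(c+d)$ if the tensor norms are Euclidean or projective;
\item $H=\log(k+1)$ if the tensor norms are Euclidean and $W=\R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:H}]
Symmetrisation is a contraction of $V^{\otimes l}$, so the norm of $y\in Y_l$ is attained on a symmetric tensor. Let $v$ range over a $\frac12$-net of the unit sphere of the symmetric tensors, and let $w^*$ range over a $\frac12$-net of the unit sphere of $W^*$. These nets need at most $5^D$ and $5^c$ points, and each loses a factor of at most $2$ in the norm. In general we use the maps $y\mapsto w^*(y[v])$. For (a) we use $y\mapsto y[v]$.

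For Euclidean tensor norms we use $y\mapsto w^*\circ y$. For projective norms, $\|y\|$ is the supremum of $\|y[v_1\otimes\dots\otimes v_l]\|$ over unit vectors. We may then let $v$ range over the products of elements of a $\frac1{2l}$-net of the sphere of $V$, of which there are at most $(1+4l)^{ld}$. This proves (b). In case (c), each $Y_l$ is Euclidean and we use the identity map.
\end{proof}

\section{Sparse Approximation Problem Formulation}\label{sec:problem}
In this section we specify the approximations we seek and the ways in which their error is measured.

Let $\Sigma\subset V$ be finite and non-empty. An \emph{instance} consists of features $f_1,\dots,f_\n$, positive numbers $A_i\ge\|f_i\|_{\Lip(\gamma,\Sigma,W)}$, and non-zero coefficients $a_i\in\R$. We set $\vph:=\sum a_if_i$ and $C:=\sum|a_i|A_i$. An approximation $u=\sum b_if_i$ is \emph{conservative} if
\[
a_ib_i\ge0\ \text{ for every } i\qquad\text{and}\qquad\sum_i|b_i|A_i=C .
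\]
The approximations returned by HOLGRIM are conservative. We treat two notions of the error on a subset $B\subset\Sigma$ at the same time.

\medskip\noindent\textbf{Pointwise Problem.} Fix $q\in\{0,\dots,k\}$. Set $s:=\gamma-q$ and $\cE_B(\psi):=\max_{x\in B,\ l\le q}\|\psi^{(l)}(x)\|$.

\medskip\noindent\textbf{Lipschitz Problem.} Fix $\eta\in(0,\gamma)$, and let $q$ be the integer with $\eta\in(q,q+1]$. Set $s:=\gamma-\eta$ and $\cE_B(\psi):=\|(\psi^{(0)},\dots,\psi^{(q)})\|_{\Lip(\eta,B,W)}$.

\medskip
Every lemma and theorem below holds for both problems. For $n\ge1$ define
\[
E_n(\Sigma,W):=\sup\ \inf\ \cE_\Sigma(\vph-u),
\]
where the supremum is over all instances with $C=1$, and the infimum is over all linear combinations $u$ of at most $n$ features. Define $E_n^+(\Sigma,W)\ge E_n(\Sigma,W)$ in the same way, with $u$ required to be conservative.

The following lemma is in the spirit of the Lipschitz Sandwich Theorems of \cite{LM24a}. It allows the remainders to grow logarithmically at small scales.

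\begin{lemma}[\textbf{Logarithmic Sandwich}]\label{lem:sandwich}
Let $\rho\in(0,1]$, $\theta\ge0$ and $P\subset B\subset\Sigma$, with every point of $B$ within distance $\rho$ of $P$. Suppose that $\|\psi^{(l)}(p)\|\le\theta\rho^{\gamma-l}$ for all $p\in P$ and $l\le k$, and that
\[
\omega_\psi(x,y)\le\theta\sqrt{\log\big(e\rho/\|x-y\|\big)}\qquad\text{for all }x,y\in B\text{ with }0<\|x-y\|\le\rho .
\]
Then $\cE_B(\psi)\le K\theta\rho^s$. In particular, $\cE_\Sigma(\psi)\le K\|\psi\|_{\Lip(\gamma,\Sigma,W)}$ for every $\psi$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sandwich}]
For each $a>0$, the function $z^a\sqrt{\log(e/z)}$ is bounded on $(0,1]$. Expanding $\psi^{(l)}(x)$ about a nearest point of $P$ therefore gives
\begin{equation}\label{eq:allorders}
\|\psi^{(l)}(x)\|\le K\theta\rho^{\gamma-l}\qquad(x\in B,\ l\le k).
\end{equation}
For $l\le q$ this is at most $K\theta\rho^s$, which settles the Pointwise Problem.

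For the Lipschitz Problem, let $x,y\in B$ with $t:=\|x-y\|>0$, and let $l\le q$. Put $Z_i:=\psi^{(i)}(x)[\,\cdot\otimes(y-x)^{\otimes(i-l)}]/(i-l)!$. The $l$-th remainder of $(\psi^{(0)},\dots,\psi^{(q)})$ is
\[
\psi^{(l)}(y)-\sum_{i=l}^qZ_i\ =\ R_l^\psi(x,y)+\sum_{i=q+1}^kZ_i .
\]
By \eqref{eq:allorders} we have $\|Z_i\|\le K\theta\rho^st^{\eta-l}(t/\rho)^{i-\eta}$, and $\psi^{(l)}(y)$ obeys the same bound as $Z_l$. If $t>\rho$ we use the left side, where $i<\eta$. If $t\le\rho$ we use the right side, where $i\ge\eta$ and
\[
\|R_l^\psi(x,y)\|\le\theta\rho^st^{\eta-l}(t/\rho)^s\sqrt{\log(e\rho/t)}.
\]
In both cases the remainder is at most $K\theta\rho^st^{\eta-l}$. The last assertion is the case $\rho=1$, $P=B=\Sigma$.
\end{proof}

\section{Balanced Recombination}\label{sec:recomb}
Recombination reduces a probability vector to $Q+1$ non-zero entries while preserving $Q$ linear functionals. In this section we show that a larger support allows us to keep many further linear maps nearly unchanged. In operation counts, real arithmetic, comparisons, square roots and exponentials have unit cost. We write $\mathbf e_i$ for the standard basis vectors.

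\begin{lemma}[\textbf{Balanced Recombination}]\label{lem:recomb}
Let $\alpha\in\R^\n$ be a probability vector, let $G$ be a linear map on $\R^\n$ of rank at most $Q$, and let $n\ge1$ be an integer. Let $(X_t)$ be a finite family of linear maps from $\R^\n$ to Euclidean spaces, called tests, with $|X_t\mathbf e_i|\le1$ for all $t$ and $i$. Let the tolerances $\ell_t\ge1$ satisfy $\sum_te^{-\ell_t}\le n$. Then there is a probability vector $\beta$ with at most $2Q+5n$ non-zero entries such that
\begin{equation}\label{eq:recomb}
G\beta=G\alpha\qquad\text{and}\qquad|X_t(\beta-\alpha)|\le16\sqrt{\ell_t/n}\quad\text{for every }t.
\end{equation}
It can be found deterministically, in a number of operations polynomial in the sizes of the given matrices.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:recomb}]
If $n\ge\n$ we take $\beta=\alpha$, so assume $n<\n$. Since $|X_t(\beta-\alpha)|\le2$ for every probability vector $\beta$, we may discard the tests with $\ell_t>n$.

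\emph{The potential.} Put $g(b):=nb^2/(1+nb)$ and $\tau(\beta):=\sum_ig(\beta_i)$. Then $0\le\tau\le1$ on probability vectors, and
\[
g'(b)=1-(1+nb)^{-2},\qquad g''(b)=2n(1+nb)^{-3}.
\]
With $\kappa_t:=\frac14\sqrt{n\ell_t}$ and $\chi(p):=p+n(p-1)_+^4$, define
\[
p_t(\beta):=\cosh\big(\kappa_t|X_t(\beta-\alpha)|\big)\,e^{-\ell_t(1+\tau(\beta))},\qquad\Phi(\beta):=\sum_t\chi(p_t(\beta)).
\]
Call a probability vector $\beta$ \emph{feasible} if $G\beta=G\alpha$ and $\Phi(\beta)\le n$. The vector $\alpha$ is feasible, as $p_t(\alpha)\le e^{-\ell_t}<1$. If $\beta$ is feasible, then at most $n$ tests have $p_t\ge1$, and all tests have $p_t\le2$. The latter gives
\[
\kappa_t|X_t(\beta-\alpha)|\le2\ell_t+\log4\le4\ell_t,
\]
so \eqref{eq:recomb} holds. It remains to move from $\alpha$, through feasible vectors, to one of small support.

\emph{The direction.} Let $\beta$ be feasible with more than $2Q+5n$ non-zero entries, and put $I:=\{i:0<\beta_i\le1/n\}$. At most $n-1$ entries exceed $1/n$, so $\#I\ge2(Q+n+2)$. Let $F$ be the space of vectors $y$ supported in $I$ such that
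\[
Gy=0,\qquad\sum_iy_i=0,\qquad\nabla\tau(\beta)\cdot y=0,\qquad\nabla p_t(\beta)\cdot y=0\ \text{ whenever }p_t(\beta)\ge1.
\]
Then $\dim F\ge\#I/2$. For a unit vector $y\in F$, regard $\tau$, $p_t$ and $\Phi$ as functions of $\zeta$ along the line $\beta+\zeta y$. We have $\tau'(0)=0$ and $\tau''(0)\ge n/4$. The eigenvalues of the Hessian of $z\mapsto\cosh|z|$ are $\cosh|z|$ and $\sinh|z|/|z|\le\cosh|z|$. Hence
\[
p_t''(0)\le n\ell_t\,p_t(0)\Big(\frac{|X_ty|^2}{16}-\frac14\Big).
\]
For each $t$, either $\chi''(p_t(0))=0$ or $p_t'(0)=0$. Therefore $\Phi''(0)=\sum_t\chi'(p_t(0))p_t''(0)$.

As $y$ runs through an orthonormal basis of $F$, the sum of $|X_ty|^2$ is at most $\sum_{i\in I}|X_t\mathbf e_i|^2\le\#I$, so its average is at most $2$. Since $\chi'\ge1$ and $\ell_t\ge1$, some basis vector $y$ satisfies
\begin{equation}\label{eq:second}
\Phi''(0)\le-\frac n8S,\qquad\text{where }S:=\sum_tp_t(0).
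\end{equation}
Replacing $y$ by $-y$ if necessary, we also have $\Phi'(0)\le0$.

\emph{The step size.} Put $M:=20n\sqrt\n$ and consider complex $\zeta$ with $|\zeta|\le1/M$. On this disc $|g'(\beta_i+\zeta y_i)|\le3$, so
\[
\ell_t|\tau(\zeta)-\tau(0)|\le3n\sqrt\n/M=3/20.
\]
For real vectors $z$ and $w$, the function $\cosh|z+\zeta w|$ is a power series with positive coefficients in $|z|^2+2\zeta\langle z,w\rangle+\zeta^2|w|^2$. It thus extends to an entire function of modulus at most $\cosh(|z|+|\zeta||w|)\le e^{|\zeta||w|}\cosh|z|$. In our case $|w|=\kappa_t|X_ty|\le n\sqrt\n/4$. It follows that $p_t$ is holomorphic on the disc, with $|p_t(\zeta)|\le2p_t(0)\le4$.

Cauchy's estimates give $|p_t^{(j)}(\zeta)|=O(M^jp_t(0))$ for $j\le3$ and $|\zeta|\le1/(2M)$. The first three derivatives of $\chi$ are $O(n)$ on $[0,4]$. Hence $|\Phi'''(\zeta)|=O(nM^3S)$ for real $\zeta$ in this range, with an absolute implied constant. By \eqref{eq:second} and Taylor's theorem, there is an absolute constant $\delta_0\in(0,1)$ such that
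\[
\Phi(\zeta)\le\Phi(0)\qquad\text{for }0\le\zeta\le\delta:=\delta_0M^{-3}.
\]

\emph{Termination.} Move to $\beta+\delta y$, stopping earlier if a positive entry reaches zero. The new vector is feasible. Zero entries remain zero, so at most $\n$ moves stop early. Since $\tau$ is convex and $\tau'(0)=0$, no move decreases $\tau$. A full move increases $\tau$ by at least $n\delta^2/27$, because the entries indexed by $I$ remain in $[0,2/n]$ during the move. As $0\le\tau\le1$, the process ends after at most $\n+27/(n\delta^2)$ moves, each of polynomial cost. It can end only at a vector with at most $2Q+5n$ non-zero entries.
\end{proof}

\section{The Balanced HOLGRIM Algorithm}\label{sec:alg}
In this section we describe the two steps of the algorithm and then the algorithm itself. As in \cite{LM24b}, we normalise an instance by setting
\[
h_i:=\operatorname{sign}(a_i)f_i/A_i,\qquad\alpha_i:=|a_i|A_i/C,\qquad h_\beta:=\sum_i\beta_ih_i\quad(\beta\in\R^\n).
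\]
Then $\|h_i\|_{\Lip(\gamma,\Sigma,W)}\le1$ and $\vph=Ch_\alpha$. For every probability vector $\beta$, the approximation $Ch_\beta$ is conservative.

\medskip\noindent\textbf{Extension Step}

\noindent Given a non-empty $P\subset\Sigma$ and an approximation $u$, find a set $S\subset\Sigma$ with $\cE_S(\vph-u)=\cE_\Sigma(\vph-u)$. We take $S$ to have one point in the Pointwise Problem and at most two points in the Lipschitz Problem. Add to $P$ a point of $S$ farthest from $P$.

\medskip\noindent\textbf{Balanced Recombination Step}

\noindent The input is a scale $\rho\in(0,1]$, a $\rho$-separated set $P\subset\Sigma$ with $m\ge1$ points, and an integer $n\ge m$.
\begin{enumerate}[label=(\Alph*)]
\item Put $B:=\{x\in\Sigma:\dist(x,P)\le\rho\}$, $\rho_j:=2^{-j}\rho$ and $P_0:=P$. For $j\ge1$, extend $P_{j-1}$ to a maximal $\rho_j$-separated subset $P_j$ of $B$. A \emph{link of level $j$} is an ordered pair of distinct points of $P_j$ at distance at most $3\rho_j$.
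\item For each link $(x,y)$, each $l\le k$ and each $U\in\cU_l$, form the test
\[
\beta\mapsto\frac{U R_l^{h_\beta}(x,y)}{\|x-y\|^{\gamma-l}}\qquad\text{with tolerance }H+4d(j+1),
\]
where $j$ is the least level at which $(x,y)$ is a link.
\item Apply Lemma \ref{lem:recomb} to these tests, with $G\beta:=h_\beta|_P$ and $Q:=cDm$. Return $u:=Ch_\beta$.
\end{enumerate}

We check the hypotheses of Lemma \ref{lem:recomb}. Each test maps $\mathbf e_i$ into the unit ball, since $\omega_{h_i}\le1$. By the volume bound, $\#P_j\le m(3\cdot2^j)^d$, and each point of $P_j$ starts at most $7^d$ links of level $j$. There are $e^H$ tests for each link, so
\begin{equation}\label{eq:budget}
\sum_te^{-\ell_t}\le m\sum_{j\ge0}\big(21\cdot2^je^{-4(j+1)}\big)^d\le\frac m2\le n.
\end{equation}

\medskip\noindent\textbf{Balanced HOLGRIM}
\begin{enumerate}[label=(\Alph*)]
\item Fix an accuracy $\ep>0$ and a scale $\rho\in(0,1]$. With $K_0$ the constant of Lemma \ref{lem:local} below, put
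\[
n_0:=\big\lceil K_0^2(d+H)C^2\rho^{2s}/\ep^2\big\rceil .
\]
\item Let $P$ consist of any one point of $\Sigma$.
\item Obtain $u$ from the \textbf{Balanced Recombination Step} with $n:=\max\{\#P,n_0\}$.
\item If $\cE_\Sigma(\vph-u)\le\ep$, return $u$. Otherwise apply the \textbf{Extension Step} and go back to (C).
\end{enumerate}
Each execution of (C) counts as one \emph{step}.

\section{Point Separation Lemma}\label{sec:sep}
In this section we bound the error near $P$, and deduce that the next point selected is far from $P$. Interpolation alone gives an error of order $C\rho^s$ on $B$. Balancing gains a factor of order $n^{-1/2}$.

\begin{lemma}[\textbf{Local Error}]\label{lem:local}
There is a constant $K_0$, depending only on $\gamma$ and $s$, such that the output of the \textbf{Balanced Recombination Step} satisfies
\[
\cE_B(\vph-u)\le K_0\,C\rho^s\sqrt{\frac{d+H}{n}}.
\]
\end{lemma}

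\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $\psi:=(\vph-u)/C=h_{\alpha-\beta}$ and $\theta:=\sqrt{(d+H)/n}$. All components of $\psi$ vanish on $P$. By \eqref{eq:recomb} and the definition of a norming family, every link $(x,y)$ of level $j$ satisfies
\[
\omega_\psi(x,y)\le64\sqrt{\frac{H+4d(j+1)}n}\le128\,\theta\sqrt{j+1}.
\]
Now let $x,y\in B$ be any points with $0<t:=\|x-y\|\le\rho$. Choose $j\ge0$ with $\rho_{j+1}<t\le\rho_j$, and $J\ge j$ with $P_J=B$. Let $\pi_i$ map each point of $B$ to a nearest point of $P_i$, which is within distance $\rho_i$ of it. Consider the chain
\[
x=\pi_Jx,\ \pi_{J-1}x,\ \dots,\ \pi_jx,\ \pi_jy,\ \dots,\ \pi_{J-1}y,\ \pi_Jy=y .
\]
Consecutive points either coincide or form a link. The middle pair has level $j$, and there are two pairs of each level $i$ with $j<i\le J$. Every point of the chain is within $2\rho_j$ of $y$. Lemma \ref{lem:chain}, with $\mu=3\rho_j$ and length bound $3\rho_i$ at level $i$, gives
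\[
\|R_l^\psi(x,y)\|\le K\theta\rho_j^{k-l}\sum_{i\ge j}\sqrt{i+1}\,\rho_i^{\gamma-k}\le K\theta\sqrt{j+1}\;t^{\gamma-l}.
\]
The series converges because $\gamma>k$. Since $j+1\le2\log(e\rho/t)$, Lemma \ref{lem:sandwich} applies with $K\theta$ in place of $\theta$ and gives the result.
\end{proof}

\begin{lemma}[\textbf{Point Separation}]\label{lem:sep}
The set $P$ remains $\rho$-separated throughout \textbf{Balanced HOLGRIM}, and each \textbf{Extension Step} adds a new point to it.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
A single point is $\rho$-separated. Suppose that $P$ is $\rho$-separated when (C) is executed. Since $n\ge n_0$, Lemma \ref{lem:local} gives $\cE_B(\vph-u)\le\ep$. If the algorithm continues, the set $S$ in the \textbf{Extension Step} has $\cE_S(\vph-u)>\ep$, so it is not contained in $B$. The point added is therefore at distance more than $\rho$ from $P$.
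\end{proof}

When $n$ is too small to pay for exact interpolation, we use the following variant.

\begin{lemma}[\textbf{Balancing Without Interpolation}]\label{lem:coarse}
For every $n\ge1$,
\[
E_n^+(\Sigma,W)\le K\min\Big\{1,\sqrt{\frac{d+H+\log_+(N(1)/n)}{n}}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
When $C=1$, every conservative approximation has error at most $K$, by the last part of Lemma \ref{lem:sandwich}. We may thus assume $n\ge5$. Put $n':=\lfloor n/5\rfloor$.

Take $\rho=1$ and let $P$ be a maximal $1$-separated set, with $m\le N(1)$ points, so that $B=\Sigma$. To the tests of the \textbf{Balanced Recombination Step}, add the tests $\beta\mapsto Uh_\beta^{(l)}(p)$ for $p\in P$, $l\le k$ and $U\in\cU_l$, with tolerance $H+1$. Then increase every tolerance by $\log_+(m/n')$. By the computation in \eqref{eq:budget},
\[
\sum_t e^{-\ell_t}\le\Big(\frac m2+\frac me\Big)\min\Big\{1,\frac{n'}m\Big\}\le n'.
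\]
Lemma \ref{lem:recomb} with $G=0$ gives an approximation with at most $5n'\le n$ features. Now repeat the proof of Lemma \ref{lem:local} with $\theta^2=(d+H+\log_+(m/n'))/n'$. The added tests give $\|\psi^{(l)}(p)\|\le64\theta$ on $P$, which suffices for Lemma \ref{lem:sandwich}.
\end{proof}

\section{The Balanced HOLGRIM Convergence Theorem}\label{sec:conv}
In this section we state our main result, discuss its consequences, and then prove it.

\begin{theorem}[\textbf{Balanced HOLGRIM Convergence}]\label{thm:main}
Consider any instance of the Pointwise Problem or the Lipschitz Problem on a finite set $\Sigma\subset V$. Let $\ep>0$ and $\rho\in(0,1]$. Then \textbf{Balanced HOLGRIM} terminates after $m\le N(\rho)$ steps. It returns a conservative approximation $u=\sum b_if_i$ such that $\cE_\Sigma(\vph-u)\le\ep$ and
\begin{equation}\label{eq:main}
\#\{i:b_i\ne0\}\le7cD\,m+5K_0^2(d+H)\frac{C^2\rho^{2s}}{\ep^2},
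\end{equation}
where $K_0$ depends only on $\gamma$ and $s$. At each of the $m$ selected points, $u^{(l)}=\vph^{(l)}$ for every $l\le k$.

The algorithm is deterministic. The number of its operations and norm evaluations is polynomial in $\n$, $\#\Sigma$, $d$, $cD$ and $e^H$.
\end{theorem}

\begin{remark}
Let $\ep\le C$. Taking $\rho$ to be the radius $r$ in \eqref{eq:old} recovers that sparsity bound, up to the factor $7$ and an additive term $K(d+H)$. Larger scales can do much better. Suppose that $N(\rho)=O(\rho^{-\nu})$, as holds with $\nu=d$ for all data in a fixed bounded set. In fixed dimensions, the choice $\rho=(\ep/C)^{2/(\nu+2s)}$ bounds both the steps and the features by
\[
O\big((C/\ep)^{2\nu/(\nu+2s)}\big).
\]
For all $\nu,s>0$, this exponent is smaller than both the exponent $\nu/s$ of \eqref{eq:old} and the exponent $2$ of random sampling.
\end{remark}

\begin{remark}
The packing numbers need not be known in advance. Run the algorithm for $\rho=1,\frac12,\frac14,\dots$, stop after the first scale with $(d+H)C^2\rho^{2s}\le\ep^2$, and keep the sparsest output. Since $N$ is non-increasing, the result attains the infimum over $\rho$ of the sparsity bound in \eqref{eq:new}, up to a factor $K$.
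\end{remark}

\begin{remark}
Some control of recombination beyond that used in \cite{LM24b} is necessary. Let $\gamma\le1$ and $W=\R$, and let $\Sigma$ be $\lambda$-separated, where $2\ep<\lambda^\gamma\le1$. Take as features all functions on $\Sigma$ with values $\pm\lambda^\gamma/2$, with $A_i=1$, and let $\vph=0$ be their average. For any non-empty $P\subsetneq\Sigma$, the function $\frac12\lambda^\gamma\mathbf 1_{\Sigma\setminus P}$ is an average of two features and interpolates $\vph$ on $P$, yet its error exceeds $\ep$. So conservative interpolation alone cannot guarantee termination in fewer than $\#\Sigma$ steps. For a grid in $[0,1]^d$, this number has order $\ep^{-d/\gamma}$.
\end{remark}

\begin{remark}
The theorem of \cite{LM24b} allows a numerical error $\ep_0$ in the interpolation conditions. Suppose that the tests are satisfied, but that on $P$ we only have $\|\vph^{(l)}-u^{(l)}\|\le\ep_0$ for $l\le k$. The Taylor expansion leading to \eqref{eq:allorders} then adds at most $\ep_0e^\rho$ to the pointwise error on $B$. Thus, for the Pointwise Problem, the bounds of Theorem \ref{thm:main} persist with $\ep-\ep_0e^\rho$ in place of $\ep$ in $n_0$ and in \eqref{eq:main}, provided this number is positive.
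\end{remark}

\begin{remark}
The sparsity bound in \eqref{eq:new} holds, with the same constants, on any compact set $\Omega\subset V$. Apply Theorem \ref{thm:main} to an increasing sequence of finite subsets with dense union. The conservative coefficient vectors of a given sparsity form a compact set, so a subsequence of the outputs converges. The limit has error at most $\ep$ on each of the finite subsets, and hence on $\Omega$ by continuity.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:sep}, at step $m$ the set $P$ is $\rho$-separated and has $m$ points. Hence the algorithm stops at some step $m\le N(\rho)$, and it stops only when $\cE_\Sigma(\vph-u)\le\ep$.

By Lemma \ref{lem:recomb}, the output is conservative, agrees with $\vph$ to order $k$ on $P$, and uses at most $2cDm+5\max\{m,n_0\}$ features. Since $m\ge1$, we have
\[
\max\{m,n_0\}\le m+K_0^2(d+H)C^2\rho^{2s}/\ep^2,
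\]
and \eqref{eq:main} follows.

There are at most $\#\Sigma$ steps, each with at most $e^H(\#\Sigma)^2$ tests. We may replace the target of each test by its range, which has dimension at most $cD$. If $n\ge\n$, the step returns $\vph$ itself. Otherwise only the nets $P_j$ with $j<n$ need be constructed, because tests with tolerance above $n$ are discarded. The operation count now follows from Lemma \ref{lem:recomb}.
\end{proof}

\section{Lower Bound Lemmata}\label{sec:lower}
In this section we construct instances that are hard for every method. Let $\ell_\infty^L(W)$ denote $W^L$ with the maximum norm. Consider a convex combination of finitely many vectors in its unit ball, and take its distance to the set of linear combinations of at most $n$ of those vectors. Let $\sigma_n(L,W)$ be the supremum of all such distances. It is non-decreasing in $L$.

\begin{lemma}[\textbf{Embedding}]\label{lem:embed}
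Let $\rho\in(0,1]$, let $Z\subset V$ be a finite non-empty $\rho$-separated set, and put $L:=\lceil\#Z/3\rceil$. Then
\[
E_n(Z,W)\ge\tfrac12\rho^s\sigma_n(L,W),\qquad\text{and}\qquad E_n(\Sigma,W)\ge K_d^{-1}\rho^s\sigma_n(L,W)\ \text{ for every }\Sigma\supset Z.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Join each point of $Z$ to one of its nearest neighbours in $Z$, if it has any. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colourable. Choose pairwise non-adjacent points $z_1,\dots,z_L$, and put
\[
r_j:=\min\{1,\dist(z_j,Z\setminus\{z_j\})\}\ge\rho.
\]
Fix $\xi\in V^*$ of norm one, so that $\xi^{\otimes q}$ also has norm one. For $y\in\ell^L_\infty(W)$, define $Ty$ on $Z$ by
\[
(Ty)^{(q)}(z_j):=\tfrac12r_j^{\gamma-q}\,\xi^{\otimes q}(\cdot)\,y_j,
\]
with all other components, and all values at other points, equal to zero.

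Let $\|y\|\le1$. For distinct $x,x'\in Z$ we have $\|(Ty)^{(q)}(x)\|\le\frac12\min\{1,\|x-x'\|^{\gamma-q}\}$. Each remainder of $Ty$ has at most two non-zero terms, so $\|Ty\|_{\Lip(\gamma,Z,W)}\le1$.

We claim that $\cE_Z(Ty)\ge\frac12r_j^s\|y_j\|$ for every $y$ and $j$. This is immediate in the Pointwise Problem, and also when $r_j=1$. In the remaining case, $Ty$ vanishes at the chosen neighbour of $z_j$, which lies at distance $r_j$. The $(\eta-q)$-H\"older quotient of $(Ty)^{(q)}$ at this pair is then $\frac12r_j^{\gamma-\eta}\|y_j\|$, as required. Applying the linear map $T$ to the vectors in the definition of $\sigma_n$, with all $A_i=1$, proves the first inequality.

For the second it suffices to extend $Ty$ to $V$, linearly in $y$ and with norm at most $K_d\|y\|$. Take a smooth function $\zeta$ on $V$ that equals $1$ near $0$ and is supported in the ball of radius $\frac13$, and put $\phi(x):=\zeta(x)\xi(x)^q/(2\,q!)$. We can choose $\zeta$ so that the derivatives of $\phi$ of order at most $k+1$ have norm at most $K_d$. Indeed, $V$ is $\sqrt d$-isomorphic to a Euclidean space by John's theorem, and any admissible norm on $V^{\otimes l}$ is within a factor $d^l$ of the projective norm. Define
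\[
F(x):=\sum_jr_j^\gamma\,\phi\big((x-z_j)/r_j\big)\,y_j .
\]
The summands have disjoint supports, and $(F,\nabla F,\dots,\nabla^kF)$ restricts to $Ty$ on $Z$. Let $\|y\|\le1$. By scaling, each summand has derivatives of order at most $k$ bounded by $K_d$, and its $k$-th derivative has $(\gamma-k)$-H\"older constant at most $K_d$. At most two summands contribute at any pair of points, so the same bounds hold for $F$. Taylor's theorem gives $\|F\|_{\Lip(\gamma,V,W)}\le K_d$.
\end{proof}

We shall use the proportional Dvoretzky--Rogers factorisation of Bourgain and Szarek \cite{BS88}. It states that, for any $c$-dimensional normed space $X$ and some $c'\ge c/2$, the identity $\ell_2^{c'}\to\ell_\infty^{c'}$ factors through $X$, with the product of the two norms bounded by an absolute constant $K_*$. Taking $X=W^*$ and passing to adjoints, we obtain vectors $w_1,\dots,w_{\lceil c/2\rceil}\in W$ such that
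\begin{equation}\label{eq:BS}
\|w_a\|\le1\qquad\text{and}\qquad\Big\|\sum_at_aw_a\Big\|\ge|t|/K_*\quad\text{for all }t.
\end{equation}

\begin{lemma}[\textbf{Hard Convex Combinations}]\label{lem:hard}
There is an absolute integer constant $K_1$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $cL\ge16n$, then $\sigma_n(L,W)\ge1/(K_1\sqrt n)$.
\item If $L\ge K_1\lceil n/c\rceil$, then $\sigma_n(L,\ell_1^c)\ge K_1^{-1}\min\{1,\sqrt{c/n}\}$.
\item If $\lambda\ge1$ and $L\ge nK_1^\lambda$, then $\sigma_n(L,W)\ge\frac12\min\{1,\sqrt{\lambda/n}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
In each case the target is the average of $\n\ge2n$ vectors. Let $t\in\R^\n$ be the coefficient vector of the target minus that of an $n$-term approximation. At least half of the entries of $t$ equal $1/\n$.

(i) Choose powers of two $m\le L$ and $c'\le\lceil c/2\rceil$ with $2n\le\n:=mc'<4n$. This is possible because the largest available product exceeds $cL/8$. Let $(S_{ij})$ be an $m\times m$ Hadamard matrix. Use the vectors $(S_{ij}w_a)_{j\le m}$, indexed by $i\le m$ and $a\le c'$. By \eqref{eq:BS} and orthogonality, the squared error is at least
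\[
\frac1m\sum_j\Big\|\sum_{i,a}t_{ia}S_{ij}w_a\Big\|^2\ge\frac{|t|^2}{K_*^2}\ge\frac1{8nK_*^2}.
\]

(ii) Put $m:=\lceil2n/c\rceil$. If $L/m$ exceeds a suitable absolute constant, there is an $m\times L$ sign matrix $(S_{ij})$ with
\begin{equation}\label{eq:kashin}
\frac1L\sum_j\Big|\sum_iS_{ij}v_i\Big|\ge\frac{|v|}4\qquad\text{for all }v\in\R^m.
\end{equation}
We recall the standard argument. Take independent random signs and a fixed unit vector $v$. The terms indexed by $j$ are independent and uniformly subgaussian, and their mean lies in $[3^{-1/2},1]$ by Khintchine's inequality. So the left side lies in $[\frac12,2]$ except with probability exponentially small in $L$. With positive probability this holds at every point of a $\frac1{10}$-net of the sphere having at most $21^m$ points. The left side is a seminorm, so on the whole sphere it is then at most $\frac{20}9$ and at least $\frac12-\frac29\ge\frac14$.

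Use the $\n=mc$ vectors $(S_{ij}\mathbf e_a)_{j\le L}$. For each $a$, let $\nu_a\le m$ be the number of $i$ with $t_{ia}=1/\n$. Averaging over $j$ and using \eqref{eq:kashin}, the error is at least
\[
\frac14\sum_a\frac{\sqrt{\nu_a}}{\n}\ge\frac14\sum_a\frac{\nu_a}{\n\sqrt m}\ge\frac1{8\sqrt m}.
\]

(iii) Working in a line of $W$, we may assume $W=\R$. Put $\theta:=\min\{1,\sqrt{\lambda/n}\}$, and let $p$ be the probability that the average of $n$ independent random signs is at least $\theta$. The standard lower bound for binomial tails gives $p\ge K_2^{-1}e^{-K_2n\theta^2}$ for an absolute constant $K_2$. Thus $Lp\ge9n$ if $K_1$ is large enough.

Let $y_1,\dots,y_{2n}$ be independent and uniform in $\{\pm1\}^L$, and fix a set $I$ of $n$ indices. Call a coordinate $j$ \emph{large} if $\frac1n\sum_{i\notin I}y_i(j)\ge\theta$, and let $g$ be the number of large coordinates. If an approximation supported in $I$ has error less than $\theta/2$, then
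\begin{equation}\label{eq:halfspace}
\text{there is }t\in\R^I\text{ with }\sum_{i\in I}t_iy_i(j)<0\text{ for every large }j.
\end{equation}
We bound the probability of \eqref{eq:halfspace} by Wendel's argument \cite{Wen62}. Condition on $(y_i)_{i\notin I}$. The $g$ vectors $(y_i(j))_{i\in I}$ are independent and symmetric, so all $2^g$ strict sign patterns are equally likely to be realised by some $t$. An arrangement of $g$ hyperplanes in $\R^n$ has at most $\sum_{i\le n}\binom gi\le2^n(3/2)^g$ regions. The conditional probability of \eqref{eq:halfspace} is therefore at most $2^n(3/4)^g$.

Now $\mathbb E(3/4)^g=(1-p/4)^L\le e^{-9n/4}$, and there are at most $4^n$ sets $I$. Since $8e^{-9/4}<1$, with positive probability \eqref{eq:halfspace} fails for every $I$.
\end{proof}

\section{The Optimality Theorems}\label{sec:opt}
In this section we show that the sparsity bound of Theorem \ref{thm:main} is sharp, first for each data set and then uniformly in the dimensions. Let $n(\ep)$ be the least $n\ge1$ with $E_n(\Sigma,W)\le\ep$, and define $n^+(\ep)$ from $E_n^+$ in the same way. Put
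\[
\Theta_2:=\inf_{0<\rho\le1}\Big\{cN(\rho)+\frac{\rho^{2s}}{\ep^2}\Big\},\qquad
\Theta_1:=c\inf_{0<\rho\le1}\Big\{N(\rho)+\frac{\rho^{2s}}{\ep^2}\Big\},
\]
so that $\Theta_2\le\Theta_1\le c\,\Theta_2$.

\begin{theorem}[\textbf{Optimal Sparsity for Every Data Set}]\label{thm:every}
Let $\Sigma\subset V$ be any finite non-empty set, and let $\ep>0$ satisfy $cN(1)\le\ep^{-2}$. Then
\[
K_d^{-1}\Theta_2\le n(\ep)\le n^+(\ep)\le K_d\Theta_1 .
\]
Both extremes occur. If $W$ is Euclidean then $n^+(\ep)\le K_d\Theta_2$, and if $W=\ell_1^c$ then $n(\ep)\ge K_d^{-1}\Theta_1$. The constant $K_d$ depends only on $d$, $\gamma$ and $s$.
\end{theorem}

\begin{theorem}[\textbf{Minimax Error in All Dimensions}]\label{thm:minimax}
Suppose that the tensor norms are projective or Euclidean. For $n,c,d\ge1$ put
\[
\Delta:=\min\Big\{1,\sqrt{\frac{c+d}n}\,\Big(\frac cn\Big)^{s/d}\Big\}.
\]
Then $E_n^+(\Sigma,W)\le K\Delta$ for every $c$-dimensional $W$ and every finite $\Sigma\subset V$ of diameter at most one. Moreover, $V$ contains such a set $\Sigma$ with $E_n(\Sigma,\ell_1^c)\ge\Delta/K$. The constant $K$ depends only on $\gamma$ and $s$.
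\end{theorem}

\begin{remark}
The approximation constructed in the proof of Theorem \ref{thm:minimax} does not depend on $q$ or $\eta$. A single choice of weights attains the optimal rate for every order of derivative and every $\Lip(\eta)$ norm.
\end{remark}

\begin{remark}
The condition on $\ep$ in Theorem \ref{thm:every} excludes coarse accuracies, at which one may use fewer features than there are clusters of data at unit scale. The lemmata above also cover that situation. For fixed $c$ and $d$, and $N(1)\ge3K_1n$, Lemmas \ref{lem:coarse}, \ref{lem:embed} and \ref{lem:hard}(iii) show that $E_n$ and $E_n^+$ both have order $\min\{1,\sqrt{\log(N(1)/n)/n}\}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:every}]
By Lemma \ref{lem:H} we may take $d+H\le K_dc$ in general, and $d+H\le K_d$ if $W$ is Euclidean. Both upper bounds then follow from Theorem \ref{thm:main}.

The hypothesis on $\ep$ gives $\Theta_2\le2\ep^{-2}$. Hence there is $\rho\in(0,1]$ with $\rho^{2s}/\ep^2=\Theta_2/2$, and the definition of $\Theta_2$ forces $cN(\rho)\ge\Theta_2/2$. For $1\le n\le\Theta_2/96$, Lemmas \ref{lem:embed} and \ref{lem:hard}(i) give
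\[
E_n(\Sigma,W)\ge\frac{\rho^s}{K_d\sqrt n}=\frac{\ep}{K_d}\sqrt{\frac{\Theta_2}{2n}} .
\]
This exceeds $\ep$ when $n<\Theta_2/(2K_d^2)$, which proves the general lower bound.

Now let $W=\ell_1^c$. In the same way, choose $\rho\in(0,1]$ with $\rho^{2s}/\ep^2=\Theta_1/(2c)$, so that $N(\rho)\ge\Theta_1/(2c)$. Let $K'\ge12K_1$ be a large constant depending on $d$, $\gamma$ and $s$. If $\Theta_1<K'c$, the claim follows from the general lower bound, since $\Theta_2\ge c$. Otherwise $n:=\lfloor\Theta_1/K'\rfloor$ satisfies $n\ge c$ and $N(\rho)/3\ge K_1\lceil n/c\rceil$. Lemmas \ref{lem:embed} and \ref{lem:hard}(ii) then give
\[
E_n(\Sigma,\ell_1^c)\ge K_d^{-1}\rho^s\sqrt{c/n}\ge K_d^{-1}\ep\sqrt{K'/2}>\ep.
\]
Hence $n(\ep)>\Theta_1/K'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
By Lemma \ref{lem:H} we may take $d+H\le K(c+d)$. Let $\Sigma$ have diameter at most one, so that $N(1)=1$. Lemma \ref{lem:coarse} gives
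\[
E_n^+(\Sigma,W)\le K\min\{1,\sqrt{(c+d)/n}\}.
\]
Put $\rho:=21(k+1)(c/n)^{1/d}$. If $\rho>1$, then $(c/n)^{s/d}\ge1/K$ and the upper bound follows.

Suppose that $\rho\le1$, and let $P$ be a maximal $\rho$-separated subset of $\Sigma$, with $m$ points. Since $m\le(3/\rho)^d$ and $D\le(k+1)^d$, we have $cDm\le7^{-d}n$. Hence $n':=\lfloor n/7\rfloor\ge cDm$. Apply the \textbf{Balanced Recombination Step} to $P$ and $n'$. Its output uses at most $2cDm+5n'\le n$ features. Here $B=\Sigma$, so Lemma \ref{lem:local} bounds its error by $K\rho^s\sqrt{(c+d)/n}$. This completes the upper bound.

For the lower bound, let $L\ge1$ be an integer and put $\rho:=\frac12(3L)^{-1/d}$. By comparing volumes, a maximal $\rho$-separated subset $Z$ of a ball of radius $\frac12$ has at least $(2\rho)^{-d}=3L$ points. The first inequality of Lemma \ref{lem:embed} gives
\begin{equation}\label{eq:ball}
E_n(Z,\ell_1^c)\ge K^{-1}L^{-s/d}\sigma_n(L,\ell_1^c).
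\end{equation}
With $L=K_1\lceil n/c\rceil$, Lemma \ref{lem:hard}(ii) bounds the right side below by $K^{-1}\min\{1,(c/n)^{1/2+s/d}\}$. This is at least $\Delta/K$ when $c\ge d$.

When $c<d$, take $L=nK_1^d$. Lemma \ref{lem:hard}(iii) with $\lambda=d$ bounds the right side of \eqref{eq:ball} below by
\[
K^{-1}n^{-s/d}\min\{1,\sqrt{d/n}\}.
\]
If $n\le d$, then $n^{1/d}\le2$ and this is at least $1/K$. If $n>d$, it is at least $\Delta/K$, because $c^{1/d}\le2$ and $c+d\le2d$.
\end{proof}

\end{document}
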